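\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ProofOf}[1]{\medskip\noindent\textbf{Proof of #1: }}
\newcommand{\ProofEnd}{\hfill$\Box$\medskip}

\title{A Short Analysis of Dynamically Sampled Gradient Descent\\ for Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Squillante and Wollega solve $\phi$-divergence distributionally robust optimization problems by gradient descent on growing subsamples. Their main theorem bounds the product of computational effort and optimality gap for strongly convex losses. We give a short proof with fewer assumptions. The key estimate on the gradient error follows from Jensen's inequality and the variance of one sample mean, and one recursion then treats all growth regimes. A separate Bregman comparison extends the theorem to divergence radii that do not shrink with the dataset. The printed statement needs two corrections, to a contraction factor and to the direction of a little-$o$ relation. Two examples show that these corrections are necessary and that the rates we prove are attained.
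\end{abstract}

\section{Introduction}
Take data $\xi_1,\ldots,\xi_N$, a loss $l(\theta,\xi)$ with parameter $\theta\in\Theta\subset\mathbb{R}^d$, and a convex function $\phi\ge0$ that vanishes only at $1$. Describe a probability mass function $(p_n)$ on the data by its weights $u_n=Np_n$. Write $\av{\cdot}_N$ for the average over $n=1,\ldots,N$, with all operations on vectors taken entrywise. The distributionally robust optimization (DRO) problem of radius $\rho>0$ is to minimize
\begin{equation}\label{eq:dro}
R(\theta)=\max\big\{\av{u\,l(\theta,\xi)}_N \;:\; u\ge0,\ \av{u}_N=1,\ \av{\phi(u)}_N\le\rho\big\}.
\end{equation}
The usual choices are $\phi(x)=(x-1)^2$ (modified $\chi^2$) and $\phi(x)=x\log x-x+1$ (KL).

\textbf{DRO and Subsampling:}
An exact gradient of $R$ requires a pass over all the data. \citet{gsw18}, henceforth GSW, solve the inner maximization on a random subsample instead. The resulting gradient is biased, so they enlarge the subsample as the iterations proceed. Their main result (Theorem~6) relates the rate of growth to the accuracy obtained for a given effort. It rests on a bound for the gradient error (their Theorem~3 and Corollary~1).

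\textbf{Goal:}
We seek a short proof of this whole chain. GSW restrict the optimal weights to the subsample and show that the restriction is probably feasible. They then compare optimal values by expanding a ratio of sample means, pass from values to gradients by difference quotients, and pass from probability to expectation. The variance bound they need is assumed. We replace all of these steps by one inequality that holds for every subsample.

\textbf{Related Work:}
A conference version of GSW appeared as \citet{gsw21}, and \citet{gs20} quote the bias bound to build a multilevel estimator. Our references to numbered statements, and our corrections, concern the arXiv text. \citet{levy20} bound the bias of the subsampled optimal \emph{value} and derive rates for fixed batch sizes. They also show that, for the $\chi^2$ constraint, the gradient variance need not decay uniformly over all instances. \citet{li26} studies the sample complexity of the value for general $\phi$. We use none of these results.

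Our tools are classical. Weights in a ball of radius $O(1/N)$ are nearly uniform, a fact that underlies empirical likelihood \citep{owen01} and the work of \citet{nd17}. Our distance recursion is a mean-square form of Proposition~3 of \citet{slb11}. Geometric sample growth is analyzed by \citet{fs12}, and its advantage over slower growth by \citet{pggh18}. The extension to larger radii adapts divergence projections \citep{csiszar75} and the quadratic-growth method of perturbation analysis \citep{bs00}.

\textbf{Our Contributions:}
Theorem~\ref{thm:small} bounds the gradient error in a few lines, for every sample size. It needs neither GSW's continuity condition on $\phi$ (their Assumption~1) nor their variance hypothesis (their Assumption~2(ii)). Theorem~\ref{thm:main} deduces the main theorem from it. This route uses GSW's hypothesis on the radius, which forces $\rho=O(1/N)$. Theorem~\ref{thm:large}, an extension that is not needed to recover their result, allows a fixed radius with constants independent of $N$.

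The main theorem cannot be proved exactly as printed. Its factor $r=1-\gamma/(4c)$ is too small when the convexity modulus $c$ is small, and the relation in its part~(iii) is reversed. We prove parts (i) and (ii) for every $r$ above the sharp threshold $(1-\gamma c)^2$, and part~(iii) in the direction that GSW's discussion describes. Section~\ref{sec:examples} gives the counterexamples. The proofs of the general results are in the supplement.

\section{Algorithm and Analysis}
Fix a nondecreasing, unbounded sequence of positive integers $M_0,M_1,\ldots$, and let $\cT$ be the first index with $M_\cT\ge N$. At step $t\le\cT$, the algorithm draws a fresh, uniformly random subset $\cM_t$ of $\min\{M_t,N\}$ indices. Write $\av{\cdot}$ for the average over $\cM_t$, and $\E_t$, $\Prb_t$ for expectation and probability over this draw. For constants $c_0>0$ and $0<\delta<1$, set
\[
\Delta_t=\frac1{|\cM_t|}-\frac1N,\qquad \eta_t=c_0\Delta_t^{(1-\delta)/2},\qquad \rho_t=\rho+\eta_t .
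\]
Note that $\eta_t\ge c_0\sqrt{\Delta_t}$. With $\theta=\theta_t$, the algorithm computes any
\begin{equation}\label{eq:sub}
\hat u\in\arg\max\big\{\av{v\,l(\theta,\xi)} \;:\; v\ge0,\ \av{v}=1,\ \av{\phi(v)}\le\rho_t\big\}
\end{equation}
and takes a step of fixed size $\gamma>0$:
\begin{equation}\label{eq:step}
\theta_{t+1}=\theta_t-\gamma G_t(\theta_t),\qquad G_t(\theta)=\av{\hat u\,\nabla l(\theta,\xi)}.
\end{equation}

\begin{assumption}\label{asm:basic}
The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly convex, with $\phi(1)=0$. The set $\Theta$ is compact, and the losses are continuously differentiable on an open convex set $\Omega\supset\Theta$, for example $\mathbb{R}^d$. At no $\theta\in\Theta$ are all $N$ losses equal.
\end{assumption}

This is the setting of GSW, whose proofs read ``strictly convex level sets'' as strict convexity of $\phi$. Let $\Gamma$ bound all $\|\nabla l(\theta,\xi_n)\|$ on $\Theta$. GSW further require
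\begin{equation}\label{eq:radius}
\rho<\bar\rho:=\Big(1-\frac1N\Big)\phi\Big(\frac N{N-1}\Big)+\frac{\phi(0)}N .
\end{equation}

\begin{proposition}\label{prop:grad}
Let Assumption~\ref{asm:basic} hold and $\theta\in\Theta$. Under \eqref{eq:radius}, every maximizer in \eqref{eq:dro} has positive entries. Whenever the latter holds, the maximizer $u$ is unique and $\nabla R(\theta)=\av{u\,\nabla l(\theta,\xi)}_N$.
\end{proposition}

\subsection{Small-Sample Approximation of $\nabla R(\theta)$}
We aim for the following bound, for all $\theta\in\Theta$ and $t\le\cT$, with some random variable $X_t\ge0$:
\begin{equation}\label{eq:key}
\|G_t(\theta)-\nabla R(\theta)\|\le C_1\eta_t+X_t,\qquad \E_tX_t^2\le C_2\Delta_t .
\end{equation}
Put $\bar\phi=\phi(0)+\phi(2)$, and let $\omega$ be the inverse of $x\mapsto\phi(1+x)$ on $[0,\infty)$. It is increasing and concave, with $\omega(0)=0$. For the modified $\chi^2$ divergence, $\omega(x)=\sqrt x$.

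\begin{theorem}\label{thm:small}
Suppose Assumption~\ref{asm:basic} and \eqref{eq:radius} hold. Then \eqref{eq:key} holds with
\[
C_1=4\Gamma\Big(1+\frac{\bar\phi}{c_0}\Big)\frac{\omega(\rho)}{\rho},\qquad C_2=2\Gamma^2 .
\]
The term $C_1\eta_t$ may also be replaced by $4\Gamma\omega(\rho_t)$.
\end{theorem}

The reason is that, under \eqref{eq:radius}, $\rho$ is at most a constant times $\eta_t$ until the last step. The two maximizers therefore never have to be compared with each other. It is enough to compare each with the uniform weights.

GSW impose \eqref{eq:radius} to keep the optimal weights positive. For smooth $\phi$, including $\chi^2$ and KL, bounds on those weights can take its place.

\begin{theorem}\label{thm:large}
Suppose Assumption~\ref{asm:basic} holds and $\phi''$ is continuous and positive on $(0,\infty)$. Let $\rho>0$ be any radius for which all maximizers in \eqref{eq:dro}, for $\theta\in\Theta$, have entries in $[a,b]\subset(0,\infty)$. Then \eqref{eq:key} holds with $C_1=\kappa\Gamma/\sqrt\rho$ and $C_2=\kappa\Gamma^2$, where $\kappa$ depends only on $\phi,a,b$.
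\end{theorem}

Applying the Minkowski and Markov inequalities to \eqref{eq:key} gives the following.

\begin{corollary}\label{cor:mse}
Under the hypotheses of either theorem, with $C=(C_1+\sqrt{C_2}/c_0)^2$,
\[
\E_t\|G_t(\theta)-\nabla R(\theta)\|^2\le C\eta_t^2,\qquad
\Prb_t\big(\|G_t(\theta)-\nabla R(\theta)\|>(C_1+1)\eta_t\big)\le \frac{C_2}{c_0^2}\Delta_t^\delta .
\]
\end{corollary}

The first bound implies GSW's Corollary~1. Since $\Delta_t^\delta=(\eta_t/c_0)^{2\delta/(1-\delta)}$, the second is their Theorem~3, with a specified threshold in place of an arbitrary one.

\subsection{Convergence of \eqref{eq:step}}
\begin{assumption}\label{asm:smooth}
The gradient $\nabla R$ is $L$-Lipschitz on $\Omega$, the function $R$ attains its minimum over $\Omega$ at a point $\theta_\rob$, and the iterates remain in $\Theta$.
\end{assumption}
The last two conditions make explicit GSW's treatment of \eqref{eq:step} as an unconstrained iteration.

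As in GSW, a step costs order $M_t\log M_t$. We normalize this cost and define
\[
w_t=M_t\log(2M_t),\qquad W_t=\sum_{s=0}^tw_s,\qquad E_t=\E R(\theta_t)-R(\theta_\rob).
\]
Growth is \emph{constant-factor} if $M_t=\lceil M_0\nu^t\rceil$ with $\nu>1$, and \emph{diminishing-factor} if $M_{t+1}/M_t\to1$. A run has finitely many steps, so limits in $t$ refer to a fixed sequence $(M_t)$ and increasingly large datasets.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm:smooth} and the hypotheses of Theorem~\ref{thm:small} or Theorem~\ref{thm:large} hold, and each loss is $c$-strongly convex on $\Omega$. Then $R$ is $c$-strongly convex. Let $\gamma\le1/L$ and $(1-\gamma c)^2<r<1$. For $1\le t\le\cT$:
\begin{enumerate}
\item[(i)] Constant-factor growth with $\nu<r^{-1/(1-\delta)}$ gives $W_tE_{t+1}\le Kt\nu^{t\delta}$.
\item[(ii)] Constant-factor growth with $\nu\ge r^{-1/(1-\delta)}$ gives $W_tE_{t+1}\le Kt(r\nu)^t$.
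\item[(iii)] Diminishing-factor growth gives $E_{t+1}\le K'M_t^{-(1-\delta)}$ and $w_t=o(W_t)$. If also $\E_t\|G_t-\E_tG_t\|^2\ge\sigma^2\Delta_t$ on $\Theta$ for some $\sigma>0$, then for $M_t\le N/2$,
\[
W_tE_{t+1}\ge\frac{c\gamma^2\sigma^2}{4}\,\frac{W_t}{M_t}\longrightarrow\infty .
\]
\end{enumerate}
The constants $K,K'$ depend only on $C,c_0,\delta,c,L,\gamma,r$, $\|\theta_0-\theta_\rob\|$ and the sequence $(M_t)$.
\end{theorem}

Parts (i) and (ii) are GSW's inequalities, for a wider range of step sizes. The choice $r=1-\gamma c$ is admissible whenever $\gamma c<1$. GSW take $\gamma\le1/(4L)$ and print $r=1-\gamma/(4c)$. That value is admissible exactly when $4c^2(2-\gamma c)>1$, and so for all $c>1/\sqrt7$. For a single dataset, (i) and (ii) hold with any $r>0$ and some $K$, merely because $t$ takes finitely many values. With constants of the stated form, or of the form GSW give, (ii) fails for $r<(1-\gamma c)^2$ (Example~1).

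The first sentence of (iii) is what GSW's argument for that part derives. Their printed conclusion is $E_{t+1}=o(W_t^{-1})$, which is false (Example~2). Their discussion describes slow growth as inefficient, which corresponds to the reverse relation proved here. That relation needs some lower bound on the sampling error (Example~1).

\begin{remark}\label{rem:rho}
The constant $K$ depends on $\rho$ through $C$, and under \eqref{eq:radius} the radius shrinks as $N$ grows. This dependence cannot be removed (Example~2). For $\chi^2$ and KL, however, $\omega(x)=O(\sqrt x)$ on bounded sets. Under \eqref{eq:radius} and constant-factor growth, the same proof then gives $E_{t+1}=O(\max\{\nu^{-(1-\delta)/2},r\}^t)$ uniformly in both $\rho$ and $N$.
\end{remark}

\begin{remark}
Without convexity, smoothness and $\gamma\le1/L$ give
$R(\theta_{t+1})\le R(\theta_t)-\frac\gamma2\|\nabla R(\theta_t)\|^2+\frac\gamma2\|G_t(\theta_t)-\nabla R(\theta_t)\|^2$.
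By Corollary~\ref{cor:mse}, $\sum_{t\le\cT}\E\|\nabla R(\theta_t)\|^2\le 2E_0/\gamma+C\sum_{t\le\cT}\eta_t^2$. This is GSW's Theorem~4, in expectation and with different numerical constants.
\end{remark}

\section{Examples}\label{sec:examples}
In both examples, $N$ is even, half of the $\xi_n$ equal $1$ and the rest equal $-1$. We take $\phi(x)=(x-1)^2$, $\Theta=[-1,1]$, $\Omega=(-2,2)$ and $\rho\le1/8$. The optimal weights are $u_n=1+\sqrt\rho\,\xi_n$, so Theorem~\ref{thm:large} applies with $[a,b]=[\frac12,\frac32]$. Here $\bar\rho=1/(N-1)$, so the choice $\rho=1/N$ also satisfies \eqref{eq:radius}.

\medskip\noindent\textbf{Example 1: The Contraction Factor.}
Let $l(\theta,\xi)=c\theta^2/2+\xi$, $\theta_0=1$ and $\gamma c<1$. Then $G_t=\nabla R$ exactly, and
\[
E_{t+1}=\tfrac c2(1-\gamma c)^{2(t+1)}
\]
for every $N$ and $\rho$. Constant-factor growth has $W_t\ge t\nu^t\log\nu$. Hence $W_tE_{t+1}/(t(r\nu)^t)$ is unbounded if $r<(1-\gamma c)^2$. The values $c=L=1/4$ and $\gamma=1/2$ meet GSW's conditions, yet their $r$ equals $1/2$ while $(1-\gamma c)^2=49/64$. Also, $M_t=t+1$ gives $W_tE_{t+1}\to0$, so slow growth can be efficient when there is no sampling error.

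\medskip\noindent\textbf{Example 2: The Cost of Slow Growth.}
Let $l(\theta,\xi)=\theta^2/2+\xi(\theta+2)$, $\theta_0=-1$ and $\gamma\le1/4$. Then $c=L=1$, $\theta_\rob=-\sqrt\rho$ and $E_t=\frac12\E(\theta_t-\theta_\rob)^2$. Choose $M_0$, independently of $N$, so large that $2\Delta_t\le\eta_t\le1/8$ for all $t$. Then $\rho_t\le1/4$, and
\[
d_t:=\sqrt{\rho_t}-\sqrt\rho\ \ge\ \eta_t\ \ge\ 2\Delta_t .
\]
We have $G_t(\theta)=\theta+Y_t$, where $Y_t=\av{\hat u\,\xi}\in[-1,1]$ does not depend on $\theta$. In particular the iterates stay in $\Theta$. With $\mu=\av{\xi}$,
\[
\mu+\sqrt{\rho_t}\,(1-\mu^2)\ \le\ Y_t\ \le\ \mu+\sqrt{\rho_t}.
\]
The lower bound is the value of the feasible weights $1+\sqrt{\rho_t}(\xi-\mu)$, and the upper bound is Cauchy--Schwarz. Now $\E\mu=0$, and $\E\mu^2\le2\Delta_t$ by \eqref{eq:var} below. So $Y_t$ has variance $O(\Delta_t)$, as GSW assume, and $\E Y_t-\sqrt\rho\ge d_t-\Delta_t\ge d_t/2$.

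The sequence $y_t=\theta_\rob-\E\theta_t$ satisfies $y_0>0$ and $y_{t+1}=(1-\gamma)y_t+\gamma(\E Y_t-\sqrt\rho)$. Thus $y_{t+1}\ge\gamma d_t/2$, and
\begin{equation}\label{eq:lower}
E_{t+1}\ \ge\ \gamma^2d_t^2/8\ \ge\ \gamma^2\eta_t^2/8 .
\end{equation}
For $M_t\le N/2$ we have $\eta_t^2\ge c_0^2(2M_t)^{-(1-\delta)}$, and three conclusions follow.
\begin{itemize}
\item The product $W_tE_{t+1}$ tends to infinity, contrary to the printed part~(iii).
\item For fixed $\rho$, the upper bounds in (i) and (iii) are attained up to constants. In both cases, a gap of order $\epsilon$ costs order $(W_t/w_t)\,\epsilon^{-1/(1-\delta)}\log(1/\epsilon)$. The factor $W_t/w_t$ is bounded in (i) and diverges in (iii).
\item With $\rho=1/N$ and $t$ fixed, $d_t^2\to c_0M_t^{-(1-\delta)/2}$ as $N\to\infty$. So no $K$ in (i) is independent of both $\rho$ and $N$, and the exponent in Remark~\ref{rem:rho} is sharp.
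\end{itemize}

\noindent\textbf{In Summary.}
The corrected main theorem follows from the pathwise bound \eqref{eq:key} and one recursion. GSW's recommendation of moderate constant-factor growth stands.

\appendix
\section*{Supplement}
Sections~\ref{app:small} and~\ref{app:cvg} contain the entire proof of the main theorem in GSW's setting. Section~\ref{app:large} proves the extension to larger radii.

\section{Proofs of Results}
We use two textbook facts. The first is the variance of a sample mean without replacement \citep[Chapter~2]{cochran77}. For vectors $x_1,\ldots,x_N$ with $N\ge2$,
\begin{equation}\label{eq:var}
\E_t\|\av{x}-\av{x}_N\|^2=\frac{\Delta_t}{N-1}\sum_{n=1}^N\|x_n-\av{x}_N\|^2\le2\Delta_t\av{\|x\|^2}_N .
\end{equation}
The second is Danskin's theorem \citep[Theorem~7.21]{sdr09}. Suppose $f(\theta,u)$ and $\nabla_\theta f(\theta,u)$ are jointly continuous and $u$ ranges over a compact set. Wherever the maximizer $u$ is unique, $\max_uf(\theta,u)$ is differentiable with gradient $\nabla_\theta f(\theta,u)$.

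\subsection{Small-Sample Approximation of $\nabla R(\theta)$}\label{app:small}

\ProofOf{Proposition~\ref{prop:grad}}
If one weight is zero, the others average $N/(N-1)$, and Jensen's inequality gives $\av{\phi(u)}_N\ge\bar\rho$. This proves the first claim. The midpoint of two distinct positive maximizers would be a positive maximizer with $\av{\phi(u)}_N<\rho$. Moving a little weight from a smaller loss to a larger one would improve it, a contradiction. Danskin's theorem now applies.
\ProofEnd

\ProofOf{Theorem~\ref{thm:small}}
Since $\av{\hat u}=1$, we have $\av{|\hat u-1|}=2\av{(\hat u-1)_+}$. By Jensen's inequality,
\[
\phi\big(1+\av{(\hat u-1)_+}\big)\le\av{\phi(\max\{\hat u,1\})}\le\av{\phi(\hat u)}\le\rho_t .
\]
Hence $\av{|\hat u-1|}\le2\omega(\rho_t)$, and in the same way $\av{|u-1|}_N\le2\omega(\rho)$. Put $g_n=\nabla l(\theta,\xi_n)$ and $X_t=\|\av{g}-\av{g}_N\|$. Then $\E_tX_t^2\le2\Gamma^2\Delta_t$ by \eqref{eq:var}, and
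\[
\|G_t-\nabla R\|=\big\|\av{(\hat u-1)g}-\av{(u-1)g}_N+\av{g}-\av{g}_N\big\|\le4\Gamma\omega(\rho_t)+X_t .
\]
If $|\cM_t|=N$, the left side is zero by uniqueness. Otherwise $\Delta_t\ge1/N^2$, so $\eta_t\ge c_0/N$. Convexity gives $(N-1)\phi(1+\frac1{N-1})\le\phi(2)$, so \eqref{eq:radius} yields $\rho<\bar\phi/N\le\bar\phi\eta_t/c_0$. By concavity of $\omega$,
\[
\omega(\rho_t)\le\frac{\omega(\rho)}\rho\,\rho_t\le\frac{\omega(\rho)}\rho\Big(1+\frac{\bar\phi}{c_0}\Big)\eta_t .
\]
This proves \eqref{eq:key}.
\ProofEnd

\subsection{Convergence of \eqref{eq:step}}\label{app:cvg}

\ProofOf{Theorem~\ref{thm:main}}
The function $R(\theta)-\frac c2\|\theta\|^2$ is a maximum of convex functions, so $R$ is $c$-strongly convex. Put $q=1-\gamma c<\sqrt r$. The map $\theta\mapsto\theta-\gamma\nabla R(\theta)$ is $q$-Lipschitz. Indeed, when $R\in C^2$ its Jacobian is symmetric with eigenvalues in $[0,q]$, and the general case follows by mollification. The map fixes $\theta_\rob$. With $D_t^2=\E\|\theta_t-\theta_\rob\|^2$, Minkowski's inequality and Corollary~\ref{cor:mse} give
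\[
D_{t+1}\le qD_t+\gamma\sqrt C\,\eta_t .
\]
Also $\frac c2D_t^2\le E_t\le\frac L2D_t^2$, by strong convexity and smoothness. Suppose positive numbers $\beta_t$ and $A$ satisfy $\eta_t\le c_0\beta_t$ and $r^{(t-s)/2}\beta_s\le A\beta_t$ for all $s\le t$. Then
\begin{equation}\label{eq:unroll}
D_{t+1}\le q^{t+1}D_0+\gamma c_0\sqrt C\sum_{s=0}^tq^{t-s}\beta_s\le A\bigg(\frac{D_0}{\beta_0}+\frac{\gamma c_0\sqrt C}{1-q/\sqrt r}\bigg)\beta_t=:H\beta_t ,
\end{equation}
and so $E_{t+1}\le\frac L2H^2\beta_t^2$.

For (i) and (ii), take $\beta_t^2=\max\{\nu^{-(1-\delta)},r\}^t$ and $A=1$. Since $M_s\le2M_0\nu^s$, we have for $t\ge1$
\[
W_t\le\frac{2M_0\nu\log(4M_0\nu)}{\nu-1}\,t\nu^t .
\]
Multiplying the two bounds proves both parts, with $K=LH^2M_0\nu\log(4M_0\nu)/(\nu-1)$.

For (iii), take $\beta_t^2=M_t^{-(1-\delta)}$. Only finitely many ratios $\beta_{t+1}/\beta_t$ lie below $\sqrt r$, so a finite $A$ exists and \eqref{eq:unroll} gives the upper bound. For each fixed $j$ we have $w_{t-j}/w_t\to1$, whence $W_t/w_t\to\infty$. Finally, $D_{t+1}^2$ is at least the expected conditional variance of $\theta_{t+1}$ given $\theta_t$. Under the additional hypothesis this is at least $\gamma^2\sigma^2\Delta_t\ge\gamma^2\sigma^2/(2M_t)$. The lower bound follows from $E_{t+1}\ge\frac c2D_{t+1}^2$.
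\ProofEnd

For Remark~\ref{rem:rho}, the proof of Theorem~\ref{thm:small} bounds the root mean square error, for $t<\cT$, by $4\Gamma\omega(\rho_t)+\Gamma\sqrt{2\Delta_t}=O(\sqrt{\eta_t})$, uniformly in $\rho$ and $N$. At $t=\cT$ the error is zero. Use this in place of $\sqrt C\eta_t$ above, with $\beta_t^2=\max\{\nu^{-(1-\delta)/2},r\}^t$.

\subsection{Extension to Larger Radii}\label{app:large}
Let $B(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$ be the Bregman divergence of $\phi$. We show that $\hat u$ is at least as close to $u$, in this divergence, as any feasible vector that makes the divergence constraint tight. It then suffices to construct one such vector near $u$.

\ProofOf{Theorem~\ref{thm:large}}
Implied constants depend only on $\phi,a,b$. Note that $a\le1\le b$ and $\phi'(1)=0$.

\emph{Step 1: comparison.} The optimal $u$ is positive and the uniform weights are strictly feasible. The optimality conditions therefore give $l(\theta,\xi_n)=\lambda+\alpha\phi'(u_n)$ for some $\lambda$ and some $\alpha\ge0$. The losses are not all equal, so $\alpha>0$ and $\av{\phi(u)}_N=\rho$.

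Let $v\ge0$ satisfy $\av{v}=1$ and $\av{\phi(v)}=\rho_t$. Optimality in \eqref{eq:sub} gives $\av{\phi'(u)\hat u}\ge\av{\phi'(u)v}$, and feasibility gives $\av{\phi(\hat u)}\le\av{\phi(v)}$. Hence
\begin{equation}\label{eq:proj}
\av{B(\hat u,u)}\le\av{B(v,u)} .
\end{equation}

\emph{Step 2: a Pinsker-type bound.} Let $k=\min_{[a/2,2b]}\phi''>0$ and $y\in[a,b]$. For $|x-y|\le a/2$, Taylor's theorem gives $\frac k2(x-y)^2\le B(x,y)=O((x-y)^2)$. For the remaining $x\ge0$, convexity in $x$ gives $B(x,y)\ge\frac{ka}4|x-y|$. In both cases $B(x,y)\ge\frac{ka}4(x-y)^2/(x+y)$. By Cauchy--Schwarz, every vector $y$ with entries in $[a,b]$ satisfies
\begin{equation}\label{eq:pinsker}
\av{|\hat u-y|}^2\le\av{\hat u+y}\,\av{(\hat u-y)^2/(\hat u+y)}=O\big(\av{B(\hat u,y)}\big).
\end{equation}

\emph{Step 3: a nearby competitor.} Put $m=\av{u}$, $s=\av{\phi(u)}^{1/2}$ and $\epsilon=|m-1|+|\sqrt{\rho_t}-s|$. We claim that
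\begin{equation}\label{eq:stable}
\av{|\hat u-u|}=O(\epsilon).
\end{equation}
We have $s=O(1)$ and $\av{(u-m)^2}\le\av{(u-1)^2}\le2s^2/k$. Together with \eqref{eq:pinsker} for $y=1$, this gives $\av{|\hat u-u|}=O(\sqrt{\rho_t}+s)=O(\epsilon+s)$. So we may assume $\epsilon<\epsilon_0s$, for a small constant $\epsilon_0$ depending only on $\phi,a,b$.

Let $v_\tau=1+\tau(u-m)$, which has sample mean $1$, and let $h(\tau)=\av{\phi(v_\tau)}$. Since $v_1=u+(1-m)$ and $|\phi'(u)|=O(|u-1|)$, Taylor's theorem gives $h(1)=s^2+O(\epsilon s)$. Also $\rho_t=s^2+O(\epsilon s)$. Thus $\tau_0:=\rho_t/h(1)=1+O(\epsilon/s)$. For $\tau$ between $1$ and $\tau_0$, the vector
\[
v_\tau-u=(\tau-1)(u-m)+(1-m)
\]
has mean square $O(\epsilon^2)$ and entries $O(\epsilon_0)$. For small $\epsilon_0$ these entries are at most $a/2$ in absolute value. Hence $v_\tau>0$ and $\av{B(v_\tau,u)}=O(\epsilon^2)$.

The function $h$ is convex with $h(0)=0$, so $\rho_t=\tau_0h(1)$ lies between $h(1)$ and $h(\tau_0)$. Some $\tau$ between $1$ and $\tau_0$ therefore has $h(\tau)=\rho_t$. Now \eqref{eq:proj} with $v=v_\tau$ and \eqref{eq:pinsker} with $y=u$ prove \eqref{eq:stable}.

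\emph{Step 4: sampling.} With $g_n=\nabla l(\theta,\xi_n)$, we have
\[
G_t-\nabla R=\av{(\hat u-u)g}+\av{ug}-\av{ug}_N,\qquad |\sqrt{\rho_t}-s|\le\frac{\eta_t+|s^2-\rho|}{\sqrt\rho}.
\]
By \eqref{eq:stable}, $\|G_t-\nabla R\|$ is at most a constant times
\[
\frac{\Gamma\eta_t}{\sqrt\rho}+\Gamma|\av{u}-1|+\frac{\Gamma|\av{\phi(u)}-\rho|}{\sqrt\rho}+\|\av{ug}-\av{ug}_N\| .
\]
The last three terms are errors of sample means. Since $u\le b$ and $\av{\phi(u)^2}_N\le\rho\max_{[a,b]}\phi$, each has second moment $O(\Gamma^2\Delta_t)$ by \eqref{eq:var}. This is \eqref{eq:key}.
\ProofEnd

\end{document}
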